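# A Short Convergence Proof for a Smoothing Newton Algorithm for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Sun showed, under six assumptions, that accumulation points of their smoothing Newton algorithm for mathematical programs with complementarity constraints (MPCCs) are B-stationary. We give a short, self-contained proof that needs only three of them: nonsingular Newton matrices, eventually positive semidefinite Hessians of the smoothed Lagrangian, and linear independence of constraint gradients at the accumulation point. The last is needed only for the biactive complementarity constraints. The main step tests the Hessian in a direction along which the smoothing term has curvature exactly the reciprocal of its value. An example shows that the existence of an accumulation point does not follow even from all six assumptions.

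**Key words:** Complementarity constraints, smoothing Newton algorithm, B-stationary point, strong stationarity.

**AMS subject classifications:** 90C30, 90C33.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) violates the usual constraint qualifications, so algorithms for it need their own convergence theory. The delicate point is the sign of the multipliers when both members of a complementary pair vanish.

We study the problem

$$\begin{array}{rl}\text{Minimize}& f(x)\\ \text{Subject to}& g(x)\le 0,\ h(x)=0,\ \min\{G(x),H(x)\}=0,\end{array}\tag{1.1}$$

where $f:\Re^n\to\Re$, $g:\Re^n\to\Re^p$, $h:\Re^n\to\Re^q$ and $G,H:\Re^n\to\Re^m$ are twice continuously differentiable. The minimum is taken componentwise, and $\mathcal F$ is the feasible set.

Convergence to B-stationary points is known for smoothing methods [1, 10, 11], regularization methods [4, 9] and penalty methods [2], among others. The closest precursor of the result treated here is due to Fukushima and Pang [1], who combine linear independence and a second-order condition with asymptotic weak nondegeneracy. Upper level strict complementarity replaces the last hypothesis in [2, 9, 11], and Lin and Fukushima [4] give conditions on the eigenvalues of the Hessian of the Lagrangian. These works solve a sequence of subproblems. Huang and Sun [3] instead apply a Newton method of the type in [7] to a single smoothed KKT system. Their main result is [3, Theorem 4.2], and we know of no proof of it other than theirs.

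We prove that theorem under its nonsingularity, semidefiniteness and linear independence assumptions alone. Its other three assumptions (coercivity, a nonempty bounded solution set, and asymptotic weak nondegeneracy) are not used. There are two simplifications.

- The residual is shown to vanish by a local argument at the accumulation point. The theory of weakly univalent functions used in [3] is not needed.
- The sign of the multipliers comes from the observation that $\rho(w)=\sqrt{\|w\|^2+4\mu^2}$ has second derivative exactly $1/\rho$ in a unit direction orthogonal to $w$. This replaces the three-term curvature estimate (4.12)–(4.14) of [3], and it makes the nondegeneracy assumption unnecessary.

The idea of testing the Hessian along directions supplied by linear independence belongs to [1, 3]; what changes here is the direction. The line search argument follows the pattern of [7]. Proposition 2.1 is classical [5, 8], and Proposition 3.1 and Lemma 4.2 are versions of [3, Proposition 4.1 and Theorem 4.1]. We prove all of them, so the argument relies on no cited result.

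Section 2 recalls the stationarity concepts, and Section 3 sets up the smoothed system. Section 4 states the algorithm and proves the theorem. Section 5, which the proof does not use, shows that the iterates may have no accumulation point.

Vectors are columns, $(u,v)$ stands for $(u^T,v^T)^T$, and $\|\cdot\|$ is the Euclidean norm. The Jacobian of a map $F$ is $F'$, and $W\succeq0$ means that $W$ is positive semidefinite. An index $k$ on a function denotes its value at the $k$-th iterate.

## 2 Preliminaries

For $x^*\in\mathcal F$, split $\{1,\dots,m\}$ into

$$\begin{aligned}\mathcal I^G&:=\{i:G_i(x^*)=0<H_i(x^*)\},\\ \mathcal I^H&:=\{i:G_i(x^*)>0=H_i(x^*)\},\\ \mathcal I^{GH}&:=\{i:G_i(x^*)=0=H_i(x^*)\}.\end{aligned}$$

Indices in $\mathcal I^{GH}$ are called *biactive*. The *MPCC-LICQ* holds at $x^*$ if the gradients of all components of $g,h,G,H$ that vanish at $x^*$ are linearly independent there.

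**Definition 2.1** *Let $x^*\in\mathcal F$.*

*(i) $x^*$ is B-stationary if $\nabla f(x^*)^Td\ge0$ whenever $d=\lim_{l\to\infty}(\bar x^l-x^*)/s_l$ with $\bar x^l\in\mathcal F$ and $s_l\downarrow0$.*

*(ii) $x^*$ is strongly stationary if there are $\Lambda,\Gamma,\Omega,\Pi$ such that the function*

$$\ell:=f-\Lambda^TG-\Gamma^TH+\Omega^Tg+\Pi^Th$$

*satisfies $\nabla\ell(x^*)=0$, and*

$$\Omega\ge0,\quad\Omega^Tg(x^*)=0,\quad\Lambda_i=0\ (i\in\mathcal I^H),\quad\Gamma_i=0\ (i\in\mathcal I^G),\tag{2.1}$$

$$\Lambda_i\ge0,\quad\Gamma_i\ge0\quad(i\in\mathcal I^{GH}).\tag{2.2}$$

**Proposition 2.1** *A strongly stationary point is B-stationary.*

**Proof.** Let $x\in\mathcal F$ be close to $x^*$. For $i\in\mathcal I^G$ we have $H_i(x)>0$, hence $G_i(x)=0$. Likewise $H_i(x)=0$ for $i\in\mathcal I^H$. So (2.1) and (2.2) give $\ell(x)\le f(x)$, with equality at $x^*$. Therefore

$$f(x)-f(x^*)\ge\ell(x)-\ell(x^*)=o(\|x-x^*\|).$$

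Put $x=\bar x^l$, divide by $s_l$, and let $l\to\infty$. □

## 3 The Smoothing Reformulation of the MPCC

Write $z:=(\mu,y)$ and $y:=(x,\lambda^\phi,\lambda^g,\lambda^h)\in\Re^{n+m+p+q}$. Following [3], define

$$\rho_i:=\sqrt{G_i(x)^2+H_i(x)^2+4\mu^2},\qquad\Phi_i:=G_i(x)+H_i(x)-\rho_i$$

for $i=1,\dots,m$, and

$$\Theta_i:=\tfrac12\Big(\lambda_i^g+\sqrt{(\lambda_i^g)^2+4\mu^2}\Big),\qquad\Psi_i:=\lambda_i^g-g_i(x)-\sqrt{(\lambda_i^g+g_i(x))^2+4\mu^2}$$

for $i=1,\dots,p$. With a constant $c>0$, set

$$L(z):=f(x)-(\lambda^\phi)^T\Phi+\Theta^Tg(x)+(\lambda^h)^Th(x),\qquad F(z):=\begin{bmatrix}\mu\\ \nabla_xL(z)+c\mu x\\ \Phi+c\mu\lambda^\phi\\ \Psi+c\mu\lambda^g\\ -h(x)+c\mu\lambda^h\end{bmatrix}.\tag{3.1}$$

The map $F$ is called $H$ in [3]. It is continuously differentiable where $\mu>0$.

If $\rho_i>0$, then

$$\nabla_x\Phi_i=\xi_i\nabla G_i+\eta_i\nabla H_i,\qquad\xi_i:=1-G_i/\rho_i,\quad\eta_i:=1-H_i/\rho_i.\tag{3.2}$$

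The pair $(\xi_i,\eta_i)$ lies in the disc

$$\mathcal B:=\{(\xi,\eta):(1-\xi)^2+(1-\eta)^2\le1\},$$

which is contained in the nonnegative quadrant. Where $\rho_i=0$ the gradient need not exist. As in [3, (2.6) and (4.8)], we say that $z$ *solves* $F(z)=0$ if the equation holds with some choice of $(\xi_i,\eta_i)\in\mathcal B$ for each such $i$.

Let $w_i(x):=(G_i(x),H_i(x))\in\Re^2$, and let $J_i$ be its $2\times n$ Jacobian. Differentiating (3.2) gives, for $\rho_i>0$ and $d\in\Re^n$,

$$d^T\nabla_x^2\Phi_i\,d=d^T(\xi_i\nabla^2G_i+\eta_i\nabla^2H_i)d-\frac{\|J_id\|^2}{\rho_i}+\frac{(w_i^TJ_id)^2}{\rho_i^3}.\tag{3.3}$$

**Proposition 3.1** *If $\mu>0$ and $\nabla_x^2L(z)\succeq0$, then $F'(z)$ is nonsingular.*

**Proof.** The first row of $F'(z)$ is $(1,0,\dots,0)$, so we may delete the first row and column. Let $A$ be the matrix with rows $-\nabla_x\Phi_i^T$, $\nabla g_i^T$ and $\nabla h_i^T$. What remains of $F'(z)$ is

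$$\begin{bmatrix}\nabla_x^2L+c\mu I&A^TP\\-QA&S\end{bmatrix},$$

where $P,Q,S$ are diagonal. Their entries are $1,\,1,\,c\mu$, respectively, for the rows of $\Phi$ and $h$. For the row of $g_i$ they are

$$\frac{\partial\Theta_i}{\partial\lambda_i^g},\quad1+\kappa_i,\quad1-\kappa_i+c\mu,\qquad\text{where }\kappa_i:=\frac{\lambda_i^g+g_i}{\sqrt{(\lambda_i^g+g_i)^2+4\mu^2}}\in(-1,1).$$

All these entries are positive. Hence the Schur complement $\nabla_x^2L+c\mu I+A^TPS^{-1}QA$ is positive definite. □

## 4 The Algorithm and Its Convergence Analysis

Let $e^1:=(1,0,\dots,0)$ and $\alpha(z):=\beta\|F(z)\|\min\{1,\|F(z)\|^\gamma\}$.

**Algorithm 4.1** *(Huang and Sun [3])*

**Step 0** *Take $\delta,\sigma\in(0,1)$, $\gamma\in(0,1]$, $c>0$, and any $z^0$ with $\mu_0>0$. Take $\beta\in(0,1)$ with $\beta\|F(z^0)\|\le\mu_0$, and put $k:=0$.*

**Step 1** *Stop if $F(z^k)=0$.*

**Step 2** *Solve*

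$$F'(z^k)\Delta z^k=-F(z^k)+\alpha(z^k)e^1.\tag{4.1}$$

**Step 3** *Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ satisfying*

$$\|F(z^k+t\Delta z^k)\|\le\{1-\sigma(1-\beta)t\}\|F(z^k)\|.\tag{4.2}$$

**Step 4** *Put $z^{k+1}:=z^k+t_k\Delta z^k$, increase $k$ by one, and return to Step 1.*

**Assumption 4.1** *$F'(z^k)$ is nonsingular for every $k$.*

The next lemma gives both the termination of the line search and a local lower bound on the step size.

**Lemma 4.1** *Let $z$ be a point with $\mu>0$ and $F'(z)$ nonsingular. There are $t\in\{1,\delta,\delta^2,\dots\}$ and a neighborhood $U$ of $z$ such that (4.2) holds with this $t$ whenever $z^k\in U$.*

**Proof.** The direction $\Delta(z):=F'(z)^{-1}(\alpha(z)e^1-F(z))$ is defined and continuous near $z$. As $t\downarrow0$,

$$\|F(z+t\Delta(z))\|=\|(1-t)F(z)+t\alpha(z)e^1\|+o(t)\le\{1-(1-\beta)t\}\|F(z)\|+o(t).$$

Since $\sigma<1$ and $\|F(z)\|\ge\mu>0$, inequality (4.2) holds strictly at $z$ for some $t=\delta^j$. The trial point has first coordinate $(1-t)\mu+t\alpha(z)>0$. So for this $t$ both sides of (4.2) are continuous near $z$, and the inequality persists. □

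**Lemma 4.2** *If $F'(z^l)$ is nonsingular for all $l<k$, then $z^k$ is well defined, $\|F(z^0)\|\ge\dots\ge\|F(z^k)\|$, and*

$$0<\alpha(z^k)\le\mu_k\le\mu_0.\tag{4.3}$$

**Proof.** Step 0 gives the case $k=0$. Suppose that the claim holds for $k$ and that $F'(z^k)$ is nonsingular. By Lemma 4.1, $z^{k+1}$ is defined, and $\|F(z^{k+1})\|\le\|F(z^k)\|$. Hence $\alpha(z^{k+1})\le\alpha(z^k)$. The first row of (4.1) gives

$$\mu_{k+1}=(1-t_k)\mu_k+t_k\alpha(z^k)\in[\alpha(z^k),\mu_k].$$

In particular $\|F(z^{k+1})\|\ge\mu_{k+1}>0$, and (4.3) follows for $k+1$. □

Under Assumption 4.1 the algorithm therefore generates an infinite sequence.

**Assumption 4.2** *$\nabla_x^2L(z^k)\succeq0$ for all sufficiently large $k$.*

Our two assumptions are Assumptions 4.1 and 4.6 of [3]. The following theorem thus contains [3, Theorem 4.2].

**Theorem 4.1** *Let Assumptions 4.1 and 4.2 hold, and let $z^*$ be an accumulation point of the sequence $\{z^k\}$ generated by Algorithm 4.1. Then*

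*(i) $\|F(z^k)\|\to0$, the point $z^*$ solves $F(z)=0$, and $x^*\in\mathcal F$;*

*(ii) if the vectors $\nabla G_i(x^*),\nabla H_i(x^*)$, $i\in\mathcal I^{GH}$, are linearly independent, and in particular if the MPCC-LICQ holds at $x^*$, then $x^*$ is strongly stationary and hence B-stationary.*

**Proof.** Choose a subsequence, indexed by $K$, along which $z^k\to z^*$ and $(\xi_i^k,\eta_i^k)\to(\xi_i^*,\eta_i^*)\in\mathcal B$ for every $i$.

(i) By Lemma 4.2, $\|F(z^k)\|$ decreases to a limit $\tau$. Suppose that $\tau>0$. Then (4.3) gives $\mu_*\ge\beta\tau\min\{1,\tau^\gamma\}>0$. By continuity $\nabla_x^2L(z^*)\succeq0$, so $F'(z^*)$ is nonsingular by Proposition 3.1. Lemma 4.1 at $z^*$ now provides $t>0$ with $t_k\ge t$ for all large $k\in K$. Passing to the limit in (4.2) yields $\tau\le\{1-\sigma(1-\beta)t\}\tau$, which is impossible.

Thus $F(z^k)\to0$. Taking limits along $K$ in (3.1) and (3.2) shows that $z^*$ solves $F(z)=0$ with the pairs $(\xi_i^*,\eta_i^*)$. In particular $\mu_*=0$ and $h(x^*)=0$. At $\mu=0$, the equation $\Phi_i=0$ is equivalent to $\min\{G_i,H_i\}=0$, and $\Psi_i=2\min\{\lambda_i^g,-g_i\}$. Hence $x^*\in\mathcal F$, $(\lambda^g)^*\ge0$ and $g(x^*)^T(\lambda^g)^*=0$.

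(ii) Put

$$\Lambda_i:=(\lambda_i^\phi)^*\xi_i^*,\quad\Gamma_i:=(\lambda_i^\phi)^*\eta_i^*,\quad\Omega:=(\lambda^g)^*,\quad\Pi:=(\lambda^h)^*.$$

At $z^*$ we have $\Theta=\max\{(\lambda^g)^*,0\}=\Omega$, so the second block of $F(z^*)=0$ reads $\nabla\ell(x^*)=0$. By (3.2), $\xi_i^*=0$ on $\mathcal I^H$ and $\eta_i^*=0$ on $\mathcal I^G$, so (2.1) holds. Since $\xi_i^*,\eta_i^*\ge0$, condition (2.2) will follow once we show that $(\lambda_j^\phi)^*\ge0$ for each $j\in\mathcal I^{GH}$.

Fix such a $j$, and choose unit vectors $v^k\in\Re^2$ orthogonal to $w_j(x^k)$. Stack the matrices $J_i$, $i\in\mathcal I^{GH}$, into a matrix $J$. By hypothesis $J$ has full row rank at $x^*$, so its right inverse $J^T(JJ^T)^{-1}$ exists and is bounded near $x^*$. For large $k\in K$ there are therefore bounded vectors $d^k$ with

$$J_j^kd^k=v^k,\qquad J_i^kd^k=0\quad(i\in\mathcal I^{GH},\ i\ne j).$$

Insert $d^k$ into (3.3). The first term is bounded for every $i$. The last two terms add up to $-1/\rho_j^k$ for $i=j$. They vanish for the other biactive $i$, and they are bounded for $i\notin\mathcal I^{GH}$, because there $\rho_i^k$ has a positive limit. The multipliers and the remaining terms of $\nabla_x^2L(z^k)$ converge along $K$. So Assumption 4.2 gives

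$$0\le(d^k)^T\nabla_x^2L(z^k)\,d^k=\frac{(\lambda_j^\phi)^k}{\rho_j^k}+O(1).$$

Multiplying by $\rho_j^k$, which tends to zero along $K$, we obtain $(\lambda_j^\phi)^*\ge0$. Thus $x^*$ is strongly stationary, and Proposition 2.1 completes the proof. □

**Remarks on Theorem 4.1**

1. The proof in [3] takes $J_j^kd^k=(\eta_j^k,-\xi_j^k)$, which is tangent to a level curve of the smoothing function. Our direction is tangent to a circle about the origin. It is admissible because Assumption 4.2 concerns all directions. The second-order condition of [1] concerns only directions tangent to the smoothed constraints, so we make no claim about the theorem of [1].

2. Call $F$ *coercive* if $\|F(z)\|\to\infty$ whenever $\|y\|\to\infty$ with $\mu$ in a compact subinterval of $(0,\infty)$. This is Assumption 4.2 of [3]. If it is added to our Assumptions 4.1 and 4.2, then $\|F(z^k)\|\to0$ whether or not an accumulation point exists. Indeed, if $\tau>0$, then (4.3) and coercivity make $\{z^k\}$ bounded, and Theorem 4.1(i) gives a contradiction.

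## 5 An Example

Like [3, Theorem 4.2], our theorem describes accumulation points without asserting that one exists. A separate statement, [3, Lemma 4.1(ii)], asserts that the iterates are bounded. Its proof takes the weak univalence of $F(0,\cdot)$ for granted, and the following example shows that the statement is false in general.

With $x=(a,b)$, consider

$$\text{Minimize }\ a^2e^{-a}+\tfrac12b^2\qquad\text{Subject to }\ \min\{b,1\}=0.\tag{5.1}$$

The MPCC-LICQ holds at every feasible point. No index is ever biactive, so asymptotic weak nondegeneracy is vacuous.

**Proposition 5.1** *Apply Algorithm 4.1 to (5.1) with $c=1$, $\beta=0.1$ and $z^0=(\mu_0,a_0,b_0,\lambda_0)=(0.01,5,0,0)$. Then $F$ is coercive, its zero set is nonempty and bounded, and Assumptions 4.1 and 4.2 hold. Nevertheless $\{z^k\}$ has no accumulation point.*

**Proof.** Let $\omega(a):=(2a-a^2)e^{-a}$ and $\rho:=\sqrt{b^2+1+4\mu^2}$. Then $F=(\mu,r_1,r_2,r_3)$, where

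$$r_1=\omega(a)+\mu a,\qquad r_2=(1+\mu)b-\lambda(1-b/\rho),\qquad r_3=b+1-\rho+\mu\lambda.$$

The zeros of $F$ are $(0,0,0,0)$ and $(0,2,0,0)$.

Let $\mu$ stay in a compact subinterval of $(0,\infty)$. Then $|r_1|\to\infty$ as $|a|\to\infty$. The identity

$$br_2+\lambda r_3=(1+\mu)b^2+\mu\lambda^2+\lambda\{1-(1+4\mu^2)/\rho\},$$

in which the factor in braces is bounded, shows that $\|(r_2,r_3)\|\to\infty$ as $\|(b,\lambda)\|\to\infty$. So $F$ is coercive.

On $[5,\infty)$ we have $\omega<0$, $\omega'=(a^2-4a+2)e^{-a}>0$ and $\omega''=-(a^2-6a+6)e^{-a}<0$. Direct evaluation gives $r_1^0<0$ and $\|F(z^0)\|<0.1$, so $\beta$ is admissible. We show by induction that $a_k\ge5$, $r_1^k\le0$ and $\nabla_x^2L(z^k)\succeq0$.

Suppose that the first two properties hold at $z^k$ and that the earlier Jacobians are nonsingular. We drop the index $k$. Lemma 4.2 gives $0<\mu\le0.01$ and $|r_2|,|r_3|<0.1$. If $\lambda<-1$, then $b\ge r_3>-0.1$, and so

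$$r_2\ge1+b(1+\mu-1/\rho)>0.8,$$

a contradiction. Hence $\lambda\ge-1$, and

$$\nabla_x^2L=\operatorname{diag}\{\omega'(a),\ 1+\lambda(1+4\mu^2)/\rho^3\}\succeq0.$$

By Proposition 3.1, $F'(z^k)$ is nonsingular. From (4.1) and (4.3) we get $\Delta\mu\le0$ and

$$(\omega'(a)+\mu)\Delta a=-r_1-a\Delta\mu\ge0.$$

Thus $a_{k+1}\ge a_k\ge5$. The concavity of $\omega$ on $[5,\infty)$ then gives

$$r_1^{k+1}\le(1-t_k)r_1+t_k^2\,\Delta\mu\,\Delta a\le0.$$

This completes the induction and verifies Assumptions 4.1 and 4.2. By Theorem 4.1(i), an accumulation point would be a zero of $F$ with $a\ge5$, and there is none. □
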